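# Influence Maximization That Withstands Node and Edge Deletions in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ seeds in an $n$-node linear threshold network when an adversary sees them and then deletes a limited number of other nodes and of edges. We give a randomized polynomial-time algorithm that works on every directed graph, for all attack budgets, with no extra seeds. For fixed $\varepsilon>0$, its seeds keep at least $1-1/e-\varepsilon$ times the influence that the best seeds keep against attack budgets $O(\log n\log\log n)$ times larger. If an additive loss of a small fixed fraction of the unattacked optimum is allowed, this factor falls to $O(\log\log n)$.

On acyclic networks we prove that a smoothed version of the worst-case influence is exactly submodular in the seed set. A deterministic greedy algorithm then lowers the two factors to $O(\log n)$ and $O(1)$. For a purely multiplicative guarantee on general graphs, the factor cannot be constant, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

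## 1 Introduction

Influence maximization asks for $k$ seed nodes from which a diffusion reaches as many nodes as possible [8]. Sun, Rui and Chen [20] studied an attacker who knows the seeds and may delete $q_N$ non-seed nodes and $q_E$ edges. They showed that under the linear threshold (LT) model the damage is submodular in the deleted set, so damaging attacks are easy to find. This paper takes the other side of their problem. A health agency or an advertiser that expects such an attack needs seeds whose influence survives it.

Write $q=(q_N,q_E)$, and let $\mathrm{Res}_q(S)$ be the spread of a seed set $S$ after the worst attack within these budgets. Let $\mathrm{OPT}(q)$ be the maximum of $\mathrm{Res}_q(S)$ over sets of at most $k$ seeds. We call this task *resilient influence maximization* (ResIM).

The usual tools do not apply. The objective is a minimum over exponentially many attacks, and it is not even subadditive. Randomizing the seeds does not hide them, because the attacker moves second.

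Our guarantees have the form
$$\mathrm{Res}_q(S)\ \ge\ (1-1/e-\varepsilon)\,\mathrm{OPT}(Cq)-\delta\,\mathrm{OPT}(0),\qquad |S|\le k. \tag{1}$$
The seeds $S$ face the true budgets, and the benchmark faces budgets $C$ times larger. We call $C$ the *slack*. Since $1\le \mathrm{OPT}(\cdot)\le n$, taking $\delta=\varepsilon/n$ makes (1) purely multiplicative, with $2\varepsilon$ in place of $\varepsilon$.

The contributions are as follows.

(a) On every LT network, a randomized polynomial-time algorithm achieves (1) with $C=O(\varepsilon^{-1}\log(1/\delta)\log(\varepsilon^{-1}\log n))$, for all $\delta\in(0,1/2]$ at once (Theorem 1).

(b) On directed acyclic graphs (DAGs), the influence left by an optimal priced fractional attack, plus the price of that attack, is submodular in $S$ (Theorem 2). For a given $\delta$, a deterministic algorithm then achieves (1) with $C=O(\varepsilon^{-1}\log(1/\delta))$ (Theorem 3).

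(c) On general graphs with $C=1$, no polynomial-time algorithm reaches ratio $n^{-c}$, for some $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Unique Games Conjecture the same holds for every constant $C$ (Theorem 4).

The algorithm in (a) rounds a linear program that routes influence with low congestion. A union bound over all nodes and edges would lose a factor of about $\log n$ in the rounding. We show that a reverse path, however long, passes only $O(\log n)$ significant changes in which seeds the flow is heading for. This reduces the loss to $O(\log\log n)$.

**Related Work.** Kempe, Kleinberg and Tardos [8] proved the ratio $1-1/e-\varepsilon$ without attacks. Reverse influence sampling [2, 21] made it scalable, and it is now attainable in nearly linear time for every $k$ [24]. Attacks on a *given* seed set have been studied under LT in [9, 17, 20], and under the independent cascade model most recently in [3].

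The closest guarantees come from robust optimization. For a list of scenarios, the methods of Krause et al. [10] and He and Kempe [6] use more seeds, by a factor logarithmic in the length of the list. Here that factor would be of order $(q_N+q_E)\log n$, even if the attacks could be enumerated. Chen et al. [4] obtain a distribution over solutions, which protects against an adversary who does not see the draw. Interval uncertainty in the weights is treated in [5], and removal of the chosen elements themselves in [18]. Related two-player influence problems have been addressed by integer programming and heuristics [7, 14, 22]. We know of no earlier approximation guarantee for ResIM with arbitrary attack budgets and no extra seeds.

We use randomized rounding [19], and the forward–backward martingale decomposition of Lyons and Zheng [12] in a discrete form like that of [15]. Theorem 2 is a stochastic analogue of the submodularity of maximum flow in the set of sources [13].

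## 2 Model and Problem Definition

**Diffusion and Attacks.** An LT network is a directed graph $G=(V,E,w)$ with $n\ge2$ nodes and $m$ edges. Weights are nonnegative rationals, and those entering each node sum to at most 1. We use the live-edge form of the model [8]. Each node independently selects at most one incoming edge, choosing $e$ with probability $w(e)$. The spread $\sigma(S,G)$, or $\sigma(S)$, is the expected number of nodes reachable from $S$ along selected edges.

Nodes and edges are both called *elements*. As in [20], an *attack* on $S$ is a set $A$ of at most $q_N$ nodes outside $S$ and at most $q_E$ edges. The network $G\setminus A$ keeps the weights of all remaining edges.

**Definition 1 (Resilient influence).** $\mathrm{Res}_q(S)=\min_A\sigma(S,G\setminus A)$, where $A$ ranges over the attacks on $S$.

**Definition 2 (ResIM).** Given $G$, $1\le k\le n$ and $q$, find $S$ with $|S|\le k$ that maximizes $\mathrm{Res}_q(S)$. The maximum is $\mathrm{OPT}(q)$.

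The function $\mathrm{Res}_q$ is monotone, and $\mathrm{Res}_q(S)\ge|S|$. It is not subadditive. Take two disjoint paths with $M$ nodes each and unit weights, and let $q=(1,0)$. Either first node alone has resilient influence 1, while the two together have $M+1$.

**Reverse-Reachable Paths.** From a root $u_0$, follow selected edges backwards to obtain $u_0,e_1,u_1,e_2,\dots$. Stop at a node that selects no edge, or whose selected edge comes from a node already visited. The resulting sequence $Q$ is a *reverse-reachable (RR) path*. It does not stop at seeds, since these are still to be chosen.

Let $\mu(Q)$ be the probability of obtaining $Q$ from its root. Thus $\mu$ has total mass $n$. For a node $s$ on $Q$, let $Q_s$ be the sequence of elements strictly before $s$. Call $Q$ *valid* if it meets $S$, and then put $Q_S=Q_s$ for the first seed $s$ on $Q$.

**Lemma 1.** *For every attack $A$ on $S$,*
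$$\sigma(S,G\setminus A)=\sum_{Q\text{ valid}}\mu(Q)\,\mathbb 1\{Q_S\cap A=\emptyset\}.$$

*Proof.* Every selected path into the root is an initial part of its RR path, read backwards. So the root is reached exactly when the part before the first seed is intact. ∎

Let $q_z$ be $q_N$ or $q_E$ according to the type of the element $z$. Call $z$ *attackable* if $q_z>0$. For a parameter $\theta>0$, give each attackable element the *capacity* $\tau_z=\theta/q_z$. Every attack then has total capacity at most $2\theta$.

A *fractional attack* is a vector $x\ge0$ on the attackable elements. Write $x(P)=\sum_{z\in P}x_z$, and define
$$\Phi(S,x)=\sum_{Q\text{ valid}}\mu(Q)\,e^{-x(Q_S)}.$$

**Lemma 2.** *If $C$ is a positive integer and $\tau\cdot x\le C\theta$, then $\mathrm{Res}_{Cq}(S)\le\Phi(S,x)$.*

*Proof.* Set $x$ to zero on $S$, which does not change $\Phi$. The node coordinates of $x$ have sum $X\le Cq_N$. If $X>0$, draw $Cq_N$ nodes independently with probabilities $x_z/X$. They all miss a set $P$ with probability $(1-x(P\cap V)/X)^{Cq_N}\le e^{-x(P\cap V)}$. Do the same independently for edges. By Lemma 1, the expected remaining spread is at most $\Phi(S,x)$. ∎

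## 3 Algorithms for ResIM

Section 3.1 gives the algorithm for general graphs, Section 3.2 proves its rounding lemma, and Section 3.3 treats DAGs.

### 3.1 Algorithm Framework

Let $y\in[0,1]^V$ be a fractional seed set. A *flow* assigns a fraction $f(s,Q)\ge0$ of each RR path $Q$ to each node $s$ on it. The *load* of $s$ on $z$ is
$$L_s(z)=\sum_{Q:\,s\in Q,\ z\in Q_s}\mu(Q)f(s,Q).$$
For all $s$, all $Q$ and all attackable $z$, we require
$$f(s,Q)\le y_s,\qquad \sum_s f(s,Q)\le1, \tag{2}$$
$$L_s(z)\le y_s\tau_z,\qquad \sum_sL_s(z)\le\tau_z. \tag{3}$$
Let $F_\theta(y)$ be the maximum of the *value* $\sum_{s,Q}\mu(Q)f(s,Q)$ under these constraints, which are linear in $(f,y)$. The first constraint in (3) stops $y$ from spreading over many seeds that are each easy to cut off. For integral $y$ it follows from the others.

**Lemma 3.** *Let $S\subseteq V$ and $\theta>0$.*

1. $\mathrm{Res}_q(S)\ge F_\theta(1_S)-2\theta$.
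2. *For $U>0$, $\delta\in(0,1)$ and any integer $C\ge(U/\theta)\ln(1/\delta)$,*
$$F_\theta(1_S)\ge\min\{U,\ \mathrm{Res}_{Cq}(S)-\delta\sigma(S)\}.$$

*Proof.* (1) Fix an optimal flow and an attack $A$. The pairs $(s,Q)$ with $Q_s\cap A\neq\emptyset$ carry value at most $\sum_{z\in A}\tau_z\le2\theta$. For every other pair with $f(s,Q)>0$, the path $Q$ is counted in Lemma 1. Each $Q$ is assigned at most once in total, so the bound follows.

(2) Allow each valid $Q$ to be assigned only to its first seed. By linear programming duality, the best value under this restriction is
$$D=\min_{x\ge0}\Big[\tau\cdot x+\sum_{Q\text{ valid}}\mu(Q)\,(1-x(Q_S))_+\Big].$$
We have $D\le F_\theta(1_S)$, so suppose $D<U$. Let $x$ be a minimizer and $t=\ln(1/\delta)$. Then $\tau\cdot(tx)\le tU\le C\theta$. By convexity, $e^{-tu}\le(1-u)_++\delta$ for all $u\ge0$. Lemma 2 now gives $\mathrm{Res}_{Cq}(S)\le\Phi(S,tx)\le D+\delta\sigma(S)$. ∎

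The program has exponential size, so we sample it. Draw $N$ independent RR paths with uniform roots and give each mass $n/N$. Let $\hat F_\theta$ be $F_\theta$ computed with this measure in place of $\mu$.

**Lemma 4.** *For $\eta\in(0,1)$ and a suitable $N=O(n^3(n+m)\eta^{-2}\log(n/\eta))$, with probability at least $1-1/(2n)$ we have $|\hat F_\theta(y)-F_\theta(y)|\le\eta$ for all $\theta>0$ and $y\in[0,1]^V$.*

*Proof.* Dualizing (3) gives
$$F_\theta(y)=\min_{x,(x^s)\ge0}\Big[\tau\cdot x+\sum_sy_s\,\tau\cdot x^s+\sum_Q\mu(Q)\,\gamma(Q)\Big].$$
Here $\gamma(Q)\in[0,1]$ is the maximum of $\sum_sf(s,Q)\,(1-x(Q_s)-x^s(Q_s))$ subject to (2). The same formula holds for $\hat F_\theta$.

Truncating a multiplier at 1 does not change $\gamma$. So the parameters $(y,x,(x^s))$ may be restricted to a unit cube of dimension $O(n(n+m))$. An RR path has fewer than $2n$ elements, so $\gamma(Q)$ is $5n$-Lipschitz in these parameters in the maximum norm.

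Take a grid of spacing at most $\eta/(20n^2)$. By Hoeffding's inequality and a union bound, the true and sampled sums of $\gamma$ differ by at most $\eta/2$ at every grid point, with the stated probability. They then differ by at most $\eta$ on the whole cube. The other terms do not depend on the sample. ∎

The next lemma is the main step. It is proved in Section 3.2.

**Lemma 5 (Rounding).** *For $\eta\in(0,1/10)$ there is $\Gamma=O(\log(\eta^{-1}\log n))$, depending only on $\eta$ and $n$, with the following property. Suppose $\sum_sy_s=k$ and $F_\theta(y)\ge1/2$. Draw $s_1,\dots,s_k$ independently with probabilities $y_s/k$, and let $S$ be the set of nodes drawn. Then*
$$\mathbb E\,F_{\Gamma\theta}(1_S)\ge(1-1/e-\eta)F_\theta(y).$$

**Algorithm 1: Resilient seeding.** Input: $G$, $k$, $q$, $\varepsilon$.

1. Set $\eta=\varepsilon/10$. Take $\Gamma$ from Lemma 5 and sample RR paths as in Lemma 4.
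2. For each $U\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$:
   - Set $\theta=\eta U/\Gamma$. Find $y\in[0,1]^V$ with $\sum_sy_s=k$ that maximizes $\hat F_\theta(y)$.
   - Draw $\lceil 4\eta^{-1}n\ln(2n)\rceil$ independent sets $S$ as in Lemma 5. Give each the score $\hat F_{\Gamma\theta}(1_S)-2\eta U$.
3. Return a set of highest score.

**Theorem 1.** *For every LT network, all $k$ and $q$, and $\varepsilon\in(0,1/2)$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, its output satisfies (1) simultaneously for all $\delta\in(0,1/2]$, with*
$$C=\lceil\eta^{-1}\Gamma\ln(1/\delta)\rceil=O\big(\varepsilon^{-1}\log(1/\delta)\log(\varepsilon^{-1}\log n)\big).$$

*Proof.* The algorithm solves polynomially many linear programs of polynomial size. Assume the event of Lemma 4. By Lemma 3(1), every score is at most $\mathrm{Res}_q(S)+\eta$.

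Consider a value $U$ whose $y$ has $F_\theta(y)\ge1/2$. Since $0\le F_{\Gamma\theta}\le n$, Lemma 5 implies that each draw satisfies
$$F_{\Gamma\theta}(1_S)\ge(1-1/e-\eta)F_\theta(y)-\eta$$
with probability at least $\eta/n$. So with probability at least $1-1/(2n)$, some draw satisfies this for every such $U$. Assume this event too.

Fix $\delta$ and put $W=\mathrm{OPT}(Cq)-\delta\,\mathrm{OPT}(0)$. If $W\le1$, every nonempty set satisfies (1). Otherwise take $U\in[W,2W)$, and let $S^*$ be a set of exactly $k$ seeds attaining $\mathrm{OPT}(Cq)$. Lemma 3(2) gives $F_\theta(1_{S^*})\ge W$. Hence the computed $y$ has $F_\theta(y)\ge W-2\eta\ge1/2$.

The highest score is therefore at least $(1-1/e-\eta)(W-2\eta)-2\eta-4\eta W$. Since $W>1$, the output has $\mathrm{Res}_q(S)\ge(1-1/e-10\eta)W$. This implies (1). ∎

### 3.2 Rounding along RR Paths

We must show that little flow passes through elements overloaded by the drawn seeds. Fix $y$ as in Lemma 5 and an optimal flow $f$, of value $F\ge1/2$. Nodes with $y_s=0$ carry no flow and are ignored as seeds.

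**The Path Distribution.** Draw $(s,Q)$ with probability $\mu(Q)f(s,Q)/F$, and put $P=Q_s$. Write $\pi[s,P]$, $\pi[P]$ and $\pi[P\mid s]$ for the resulting joint, marginal and conditional probabilities. Let $w(P)$ be the product of the edge weights in $P$. The RR paths that begin with $P$ followed by $s$ have mass $w(P)$, so
$$\pi[s,P]\le w(P)/F\le2w(P). \tag{4}$$

Put a symbol $\bot$ before $P$ and a symbol $\top$ after it. Call the resulting sequence $X_0,X_1,\dots$. Let $\pi(u)$ be the probability that $u$ occurs in it, and $\pi(u,v)$ the probability that $u$ is immediately followed by $v$. Let $\pi_s(u)$ and $\pi_s(u,v)$ be the probabilities of these events jointly with the seed being $s$. We only consider symbols and pairs of positive probability. No symbol repeats, so for every function $\varphi$,
$$\mathbb E\sum_t\varphi(X_t,X_{t+1})=\sum_{u,v}\pi(u,v)\varphi(u,v). \tag{5}$$

Define the forward and backward transition probabilities
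$$M(u,v)=\frac{\pi(u,v)}{\pi(u)},\qquad M^*(v,u)=\frac{\pi(u,v)}{\pi(v)}.$$
Their products along the sequence agree, because $\pi(\bot)=\pi(\top)=1$. Denote this product by $M[P]$. Also define vectors indexed by seeds:
$$r_s(u)=\frac{\pi_s(u)}{y_s\pi(u)},\qquad r_s(u,v)=\frac{\pi_s(u,v)}{y_s\pi(u,v)}.$$
Thus $(y_sr_s(u))_s$ is the distribution of the seed given that $u$ occurs, and similarly for pairs. From the definitions,
$$\sum_vM(u,v)\,r(u,v)=r(u),\qquad\sum_uM^*(v,u)\,r(u,v)=r(v). \tag{6}$$

Put $H^2(r,r')=\sum_sy_s(\sqrt{r_s}-\sqrt{r'_s})^2$ and $\Lambda=\ln(4en^3)$. We use the standard inequality $\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2\le\mathrm{KL}(p\,\|\,p')$ for probability vectors.

**Lemma 6.** *Each of the following is at most $\Lambda$:*
$$\mathbb E\ln\frac{\pi[P]}{M[P]},\qquad\sum_{u,v}\pi(u,v)H^2(r(u,v),r(u)),\qquad\sum_{u,v}\pi(u,v)H^2(r(u,v),r(v)).$$

*Proof.* Define reference transition probabilities $K$ as follows.

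- From $\bot$, go to $\top$ with probability $1/2$, and to each node with probability $1/(2n)$.
- From a node, go to an incoming edge $e$ with probability $w(e)$.
- From an edge, go to its tail with probability $1-1/n$, and to $\top$ with probability $1/n$.

Each row of $K$ sums to at most 1. The product along the sequence satisfies $K[P]\ge w(P)/(2en^2)$. By (5),
$$\mathbb E\ln\frac{M[P]}{K[P]}=\sum_u\pi(u)\sum_vM(u,v)\ln\frac{M(u,v)}{K(u,v)}\ge0.$$
The seed has entropy at most $\ln n$. Together with (4), this gives
$$\mathbb E\ln\frac{\pi[P\mid s]}{M[P]}\le\mathbb E\ln\frac{\pi[s,P]}{K[P]}+\ln n\le\Lambda. \tag{7}$$
The first claim follows, since $\mathbb E\ln\pi[P]\le\mathbb E\ln\pi[P\mid s]$.

Let $M_s(u,v)=\pi_s(u,v)/\pi_s(u)$, with product $M_s[P]$. Bounding $H^2$ by KL divergence shows that the second quantity is at most
$$\sum_{s,u,v}\pi_s(u,v)\ln\frac{r_s(u,v)}{r_s(u)}=\mathbb E\ln\frac{M_s[P]}{M[P]}.$$
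For each $s$ we have $\sum_PM_s[P]\le1$, so $\mathbb E\ln M_s[P]\le\mathbb E\ln\pi[P\mid s]$. Now apply (7).

For the third quantity, replace $r_s(u)$ by $r_s(v)$ in the last display. Its value does not change, because $\sum_t\ln(r_s(X_{t+1})/r_s(X_t))$ telescopes and $r_s(\bot)=r_s(\top)$. ∎

**A Potential for Overload.** Let $s_1,\dots,s_{k-1}$ be drawn as in Lemma 5, independently of $(s,P)$. For $R\ge1$, define
$$\Psi_R(r)=\prod_{i=1}^{k-1}\big(1+h(r_{s_i}/R)\big),\qquad h(t)=\frac t{1+t}.$$
All constants hidden in the next two lemmas are absolute.

**Lemma 7.** *Let $r,r'\ge0$ be fixed vectors with $\sum_sy_sr_s=\sum_sy_sr'_s=1$, and let $H=H(r,r')$. Then $\mathbb E\,\Psi_R(r)\le1+2/R$, and*
$$\mathbb E\big(\Psi_R(r')-\Psi_R(r)\big)^2=O(H^2/R),$$
$$\mathbb E\,\big|\Psi_R(r')-\Psi_R(r)-\nabla\Psi_R(r)\cdot(r'-r)\big|=O(H^2/R).$$

*Proof.* Since $h(t)\le t$, we have $\mathbb E\,\Psi_R(r)\le(1+1/(kR))^{k-1}\le1+2/R$.

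Put $t_s=r_s/R$ and $t'_s=r'_s/R$, and define
$$d_s=h(t'_s)-h(t_s)=\frac{t'_s-t_s}{(1+t_s)(1+t'_s)},$$
$$\xi_s=d_s-h'(t_s)(t'_s-t_s)=-\frac{(t'_s-t_s)^2}{(1+t_s)^2(1+t'_s)}.$$
We have $(t'-t)^2\le2(1+t)(1+t')(\sqrt{t'}-\sqrt t)^2$ for $t,t'\ge0$. This gives the first two bounds below, and Cauchy–Schwarz gives the third:
$$\sum_sy_sd_s^2\le\frac{2H^2}R,\qquad\sum_sy_s|\xi_s|\le\frac{2H^2}R,\qquad\sum_sy_s|d_s|\le\frac{2H}R. \tag{8}$$

Let $G_i=1+\max\{h(t_{s_i}),h(t'_{s_i})\}$. Then $1\le G_i\le2$ and $\mathbb E\,G_i^2\le1+6/k$. Changing one factor at a time shows that
$$|\Psi_R(r')-\Psi_R(r)|\le\sum_i|d_{s_i}|\prod_{l\ne i}G_l.$$
By independence, the square of the right side has expectation $O(\sum_sy_sd_s^2+(\sum_sy_s|d_s|)^2)$.

Applying the same telescoping twice bounds the second-order remainder by
$$\sum_{j<i}|d_{s_i}||d_{s_j}|\prod_{l\ne i,j}G_l+\sum_i|\xi_{s_i}|\prod_{l\ne i}G_l.$$
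This has expectation $O((\sum_sy_s|d_s|)^2+\sum_sy_s|\xi_s|)$. Both claims now follow from (8). ∎

The next bound is logarithmic in $n$, although the path may contain $\Theta(n)$ elements.

**Lemma 8.** $\ \mathbb E\max_t\big(\Psi_R(r(X_t))-1\big)=O(\Lambda/\sqrt R)$.

*Proof.* Define
$$D(u,v)=\Psi_R(r(u,v))-\Psi_R(r(u)),\qquad D^*(u,v)=\Psi_R(r(u,v))-\Psi_R(r(v)).$$
Let $D_t$ and $D_t^*$ be their values at $(X_t,X_{t+1})$, taken to be zero once $\top$ is reached. The increments of $\Psi_R(r(X_t))$ are $D_t-D_t^*$. Hence
$$\max_t\Psi_R(r(X_t))\le\Psi_R(r(\bot))+\max_j\Big|\sum_{t<j}D_t\Big|+2\max_j\Big|\sum_{t\ge j}D_t^*\Big|. \tag{9}$$
The first term has expectation at most $1+2/R$.

For the second term, put $\mathcal A=\mathbb E\sum_tD_t^2$. By (5) and Lemmas 6 and 7, $\mathcal A=O(\Lambda/R)$. Let $p_t$ be the law of $X_{t+1}$ given $X_0,\dots,X_t$. It is unaffected by also conditioning on $s_1,\dots,s_{k-1}$. Put
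$$\bar D_t=\sum_vp_t(v)D(X_t,v),\qquad\tilde D_t=\sum_vM(X_t,v)D(X_t,v).$$
We split $D_t=(D_t-\bar D_t)+(\bar D_t-\tilde D_t)+\tilde D_t$ and bound the three parts.

*First part.* The terms $D_t-\bar D_t$ are martingale differences. By Doob's inequality, their largest absolute partial sum has expectation at most $2\sqrt{\mathcal A}$.

*Second part.* Let $\kappa_t=\mathrm{KL}(p_t\,\|\,M(X_t,\cdot))$. Factoring $p_t-M=(\sqrt{p_t}-\sqrt M)(\sqrt{p_t}+\sqrt M)$ gives
$$|\bar D_t-\tilde D_t|\le\sqrt{\kappa_t}\,\Big(2\sum_v\big(p_t(v)+M(X_t,v)\big)D(X_t,v)^2\Big)^{1/2}.$$
By the chain rule and Lemma 6, $\mathbb E\sum_t\kappa_t=\mathbb E\ln(\pi[P]/M[P])\le\Lambda$. By (5), the expected sum over $t$ of the expression in large parentheses is $4\mathcal A$. Cauchy–Schwarz then gives $\mathbb E\sum_t|\bar D_t-\tilde D_t|\le2\sqrt{\Lambda\mathcal A}$.

*Third part.* By (6), the linear term $\nabla\Psi_R(r(u))\cdot(r(u,v)-r(u))$ averages to zero under $M(u,\cdot)$. Only the second-order remainder contributes to $\tilde D_t$. Lemmas 6 and 7 give $\mathbb E\sum_t|\tilde D_t|=O(\Lambda/R)$.

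So the second term of (9) has expectation $O(\Lambda/\sqrt R)$. For the third term, apply the same argument to the reversed sequence, with $M^*$ in place of $M$. The product $M[P]$ is unchanged, and (6) and Lemma 6 cover both directions. ∎

**Proof of Lemma 5.** Put $\ell_s(z)=L_s(z)/y_s$ and $\ell(z)=\sum_sL_s(z)=F\pi(z)$. For attackable $z$, both are at most $\tau_z$ by (3). When $\ell(z)>0$, we have $r_s(z)=\ell_s(z)/\ell(z)$.

Let $z$ be an attackable element of $P$. Let $R\ge1$ be the least power of two that is at least $\tau_z/\ell(z)$. For every seed $s'$,
$$\frac{\ell_{s'}(z)}{2\tau_z}\le\frac{r_{s'}(z)}R\le1.$$
Since $\ln(1+h(t))$ is concave, $1+h(t)\ge(3/2)^t$ on $[0,1]$. Therefore
$$\sum_{i<k}\ell_{s_i}(z)>(\Gamma-1)\tau_z\quad\Longrightarrow\quad\Psi_R(r(z))>(3/2)^{(\Gamma-1)/2}. \tag{10}$$
Apply Markov's inequality to Lemma 8 and sum over $R=1,2,4,\dots$. The probability that some attackable $z\in P$ satisfies the left side of (10) is at most
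$$\frac{O(\Lambda)}{(3/2)^{(\Gamma-1)/2}-1}.$$
Choose $\Gamma=O(\log(\Lambda/\eta))$ so that this is at most $\eta$.

Now take all $k$ draws. Call an attackable $z$ *overloaded* if $\sum_{i\le k}\ell_{s_i}(z)>\Gamma\tau_z$. For each $Q$, let draw $i$ independently *accept* $Q$ with probability $f(s_i,Q)/y_{s_i}$, which is zero if $s_i\notin Q$. Assign $Q$ to the first draw $i$ that accepts it. Discard the assignment if $Q_{s_i}$ contains an overloaded element.

Averaging over the acceptances gives a flow for $1_S$. Its total load is zero on overloaded elements and at most $\Gamma\tau_z$ on the other attackable ones. So it is feasible for $F_{\Gamma\theta}(1_S)$.

Let $f_Q=\sum_sf(s,Q)\le1$. Some draw accepts $Q$ with probability $1-(1-f_Q/k)^k\ge(1-1/e)f_Q$. The expected value before discarding is thus at least $(1-1/e)F$.

By symmetry, the expected discarded value is at most $k$ times the expected mass of paths $Q$ that draw $k$ accepts and for which $Q_{s_k}$ contains an overloaded element. Draw $k$ equals $s$ and accepts $Q$ with probability $f(s,Q)/k$, independently of the other draws. Its own contribution to the load of $z$ is at most $\tau_z$. So an overloaded element satisfies the left side of (10), and the expected discarded value is at most $\eta F$. ∎

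### 3.3 Submodularity on DAGs

On a DAG no rounding is needed. Define
$$g_\theta(S)=\min_{x\ge0}\big[\Phi(S,x)+\tau\cdot x\big].$$
The attacker in this definition responds optimally to $S$. A minimum of submodular functions is usually not submodular, but this one is.

**Theorem 2.** *If $G$ is a DAG, then $g_\theta$ is monotone and submodular, and $g_\theta(\emptyset)=0$.*

*Proof.* Form a DAG on the elements. For each edge $e=(u,v)$, include an arc $u\to e$ of weight $\omega(u,e)=1$ and an arc $e\to v$ of weight $\omega(e,v)=w(e)$. Put $c_z=1$ for nodes and $c_z=0$ for edges. For $y\in[0,1]^V$, set $y_z=0$ on edges. For non-attackable $z$, set $x_z=0$ and $\tau_z=\infty$. We read $\tau_z/0$ as $\infty$.

Consider the recursions
$$a_z=\sum_{z'\to z}\omega(z',z)\,\alpha_{z'},\qquad\alpha_z=y_z+(1-y_z)e^{-x_z}a_z,$$
$$b_z=c_z+\sum_{z\to z'}\omega(z,z')\,\beta_{z'},\qquad\beta_z=(1-y_z)e^{-x_z}b_z.$$
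By acyclicity they have a unique solution for each $(y,x)$. Put $\Phi(y,x)=\sum_zc_z\alpha_z$. Expanding over paths shows that this equals $\Phi(S,x)$ at $y=1_S$. It also shows that $\Phi$ is convex in $x$ and affine in each $y_s$. The chain rule gives
$$\frac{\partial\Phi}{\partial x_z}=-(1-y_z)e^{-x_z}a_zb_z,\qquad\frac{\partial\Phi}{\partial y_s}=(1-e^{-x_s}a_s)\,b_s.$$
Extend $g_\theta$ to fractional $y$ by the same minimization. By convexity, $x$ is a minimizer if
$$e^{-x_z}=\min\Big\{1,\ \frac{\tau_z}{(1-y_z)a_zb_z}\Big\}\quad\text{for all }z. \tag{11}$$

Now regard $a$ as a linear function of $\alpha$, and $b$ as an affine function of $\beta$. Define $T_y(\alpha,\beta)=(\alpha',\beta')$ by
$$\alpha'_z=y_z+\min\{(1-y_z)a_z,\ \tau_z/b_z\},\qquad\beta'_z=\min\{(1-y_z)b_z,\ \tau_z/a_z\}.$$
Let $B_z$ be the value of $b_z$ at $y=0$, $x=0$. The map $T_y$ preserves the box $0\le\alpha_z\le1$, $0\le\beta_z\le B_z$, on which $a_z\le1$.

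Order this box by $(\alpha,\beta)\preceq(\tilde\alpha,\tilde\beta)$ if $\alpha\le\tilde\alpha$ and $\beta\ge\tilde\beta$. The formulas show that $T_y$ preserves this order. Since $a_z\le1$, they also show that $T_y\preceq T_{y'}$ pointwise whenever $y\le y'$.

By Tarski's theorem [23], $T_y$ has a least fixed point, which is the least $p$ with $T_y(p)\preceq p$. This fixed point therefore increases with $y$. In particular, its $a_z$ are nondecreasing in $y$ and its $b_z$ are nonincreasing.

Define $x$ from this fixed point by (11). The fixed-point equations become exactly the recursions above, so $x$ is a minimizer for $y$. As a function of $y_s$ alone, $g_\theta$ is a minimum of affine functions with bounded slopes, so it is concave and Lipschitz. For $y_s<1$, the slope of the minimizing affine function is a supergradient. By (11), this slope equals
$$\Delta_s(y)=\max\Big\{(1-a_s)\,b_s,\ \ b_s-\frac{\tau_s}{1-y_s}\Big\}.$$
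It is nonnegative, and it does not increase when other coordinates of $y$ increase. Finally, for $s\notin S$,
$$g_\theta(S\cup\{s\})-g_\theta(S)=\int_0^1\Delta_s(1_S+t1_{\{s\}})\,dt.$$
This marginal gain is nonnegative and nonincreasing in $S$. Clearly $g_\theta(\emptyset)=0$. ∎

**Theorem 3.** *Let $G$ be a DAG and $\varepsilon,\delta\in(0,1/2)$. A deterministic algorithm finds $S$ satisfying (1) with $C=O(\varepsilon^{-1}\log(1/\delta))$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Put $\eta=\varepsilon/10$, $t=\lceil\ln(1/\delta)\rceil$ and $C=\lceil t/\eta\rceil$. For each $U$ in Algorithm 1, set $\theta=\eta U/t$.

A minimizer for $g_\theta$ has $x_z\le n/\tau_z$, and the recursions evaluate $\Phi$ and its gradient. So convex programming computes $g_\theta$ within $\eta/(2k)$ in polynomial time. By Theorem 2 and the greedy analysis of [16], we find $k$ seeds with
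$$g_\theta(S)\ge(1-1/e)\max_{|S'|\le k}g_\theta(S')-\eta.$$
Score this set by its computed value minus $2\eta U$. Return the highest-scoring set over all $U$.

For any attack $A$, the choice $x=t1_A$ gives $g_\theta(S)\le\sigma(S,G\setminus A)+\delta\sigma(S)+2\theta t$. Hence $\mathrm{Res}_q(S)$ is at least its score minus $\eta+\delta\,\mathrm{OPT}(0)$.

Let $S^*$ attain $W=\mathrm{OPT}(Cq)\ge1$, and take $U\in[W,2W)$. If $g_\theta(S^*)<U$, its minimizer has $\tau\cdot x<U\le C\theta$, so Lemma 2 gives $g_\theta(S^*)\ge W$. The same bound is immediate if $g_\theta(S^*)\ge U$.

The highest score is therefore at least $(1-1/e)W-2\eta-4\eta W$. Thus the output has $\mathrm{Res}_q(S)\ge(1-1/e-7\eta)W-\delta\,\mathrm{OPT}(0)$. ∎

## 4 Necessity of the Slack

We reduce from length-bounded cuts. An instance of $\mathrm{Gap}(C,L)$ is a graph $H$, non-adjacent vertices $s$ and $t$, and an integer $q_N$. The task is to distinguish two cases.

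- **Yes:** some $q_N$ non-terminal vertices meet every $s$–$t$ path with at most $L$ edges.
- **No:** no $Cq_N$ non-terminal vertices do so.

Baier et al. [1] proved that $\mathrm{Gap}(1,5)$ is NP-hard. Lee [11] proved that, under the Unique Games Conjecture, for every constant $C$ there is a constant $L$ for which $\mathrm{Gap}(C,L)$ is NP-hard.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $c>0$ such that no randomized polynomial-time algorithm finds, on general LT networks and with probability at least $2/3$, at most $k$ seeds with $\mathrm{Res}_q(S)\ge n^{-c}\,\mathrm{OPT}(q)$. Assuming also the Unique Games Conjecture, the same holds with $\mathrm{OPT}(Cq)$ for every fixed positive integer $C$, with $c$ depending on $C$. Both statements hold for $k=1$ and $q_E=0$.*

*Proof.* Let $H$ have $N$ vertices. We may assume $N\ge5$, $q_N\ge2$ and $Cq_N<N$, since the other instances are easy. Orient every edge both ways, and drop the arcs entering $s$ or leaving $t$. Put $\omega=N^{-(L+8)}$ and $M=N^{10}\omega^{-L}$. Build $G$ as follows.

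- Replace each non-terminal $v$ by a binary out-tree rooted at $v$, with unit weights and one leaf for each arc leaving $v$.
- For an arc $(v,v')$ between non-terminals, join its leaf to $v'$ with weight $\omega$. For an arc $(s,v)$, join $s$ to $v$ with weight $\omega$.
- For an arc $(v,t)$, join its leaf with weight $\omega$ to the start of a new unit-weight path of $M$ nodes, called the *tail* of $v$.
- Add a separate node $d$, joined to the starts of $Cq_N+1$ new paths of $N^5$ nodes each, all with unit weights.

Incoming weights sum to at most 1, and $n=N^{O(L^2)}$. Every node other than $s$ and $d$ has out-degree at most 2, so its resilient influence at budget $q$ is 1. Also $\mathrm{Res}_{Cq}(\{d\})\ge N^5$ and $\mathrm{Res}_q(\{d\})\le2N^6$.

In the Yes case, delete the $q_N$ vertices of the cut. The trees and $s$ contain at most $2N^2$ nodes. The tails contribute at most
$$M\sum_{j>L}N^{j-1}\omega^j\le2MN^L\omega^{L+1}=2N^2.$$
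So $\mathrm{Res}_q(\{s\})\le4N^2$.

In the No case, charge each deleted tree or tail node to the corresponding vertex of $H$. After any $Cq_N$ deletions, some $s$–$t$ path with at most $L$ edges avoids all charged vertices. It activates a whole tail with probability at least $\omega^L$. So $\mathrm{Res}_{Cq}(\{s\})\ge N^{10}$.

Choose $c$, depending only on $L$, so that $n^{-c}\ge N^{-2}$. In the Yes case the algorithm must reach $N^3>4N^2$, so it returns $d$. In the No case it must reach $N^8>2N^6$, so it returns $s$. It therefore decides $\mathrm{Gap}(C,L)$. ∎

## 5 Conclusion

Under the LT model, the classical ratio $1-1/e-\varepsilon$ can be achieved against an attacker who sees the seeds. No extra seeds are needed, provided the benchmark faces attack budgets larger by a nearly logarithmic factor.

Three questions remain open. First, for a purely multiplicative guarantee on general graphs, the slack lies between a conditional lower bound of $\omega(1)$ and our upper bound of $O(\log n\log\log n)$. Second, the proof of Theorem 2 uses acyclicity, and we do not know whether the $\log\log n$ factor can be removed on graphs with cycles. Third, our running times are large polynomials, and it would be useful to reach the same guarantees at the speed of reverse influence sampling.

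## References

[1] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms* 7(1), 2010.

[2] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[3] J. Chen, J. Wang. Efficient influence minimization via source-integrated sampling. arXiv:2611.15949, 2026.

[4] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

[5] W. Chen, T. Lin, Z. Tan, M. Zhao, X. Zhou. Robust influence maximization. *KDD*, 2016.

[6] X. He, D. Kempe. Robust influence maximization. *KDD*, 2016.

[7] F. Jia, K. Zhou, C. Kamhoua, Y. Vorobeychik. Blocking adversarial influence in social networks. *GameSec*, 2020.

[8] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

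[9] E. B. Khalil, B. Dilkina, L. Song. Scalable diffusion-aware optimization of network topology. *KDD*, 2014.

[10] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research* 9, 2008.

[11] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.

[12] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[13] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7, 1974.

[14] G. Nannicini, G. Sartor, E. Traversi, R. Wolfler Calvo. An exact algorithm for robust influence maximization. *Mathematical Programming* 183, 2020.

[15] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal* 134, 2006.

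[16] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[17] H. Nguyen, A. Cano, T. Vu, T. Dinh. Blocking self-avoiding walks stops cyber-epidemics: a scalable GPU-based approach. arXiv:1702.05854, 2017.

[18] J. B. Orlin, A. S. Schulz, R. Udwani. Robust monotone submodular function maximization. *Mathematical Programming* 172, 2018.

[19] P. Raghavan, C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[20] L. Sun, X. Rui, W. Chen. Scalable adversarial attack algorithms on influence maximization. *WSDM*, 2023. arXiv:2209.00892.

[21] Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. *SIGMOD*, 2015.

[22] K. Tanınmış, N. Aras, İ. K. Altınel. Influence maximization with deactivation in social networks. *European Journal of Operational Research* 278, 2019.

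[23] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.

[24] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
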